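\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bq}{\boldsymbol{q}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bA}{\boldsymbol{A}}
\newcommand{\bB}{\boldsymbol{B}}
\newcommand{\bJ}{\boldsymbol{J}}
\newcommand{\bK}{\boldsymbol{K}}
\newcommand{\bL}{\boldsymbol{\Lambda}}
\newcommand{\bg}{\boldsymbol{\gamma}}
\newcommand{\bzero}{\boldsymbol{0}}

\title{A short proof of identifiability for latent dynamic systems with application to tracking control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

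\maketitle

\begin{abstract}
A controller that acts on a learned representation can be trusted only if that representation determines the true state. Zhang and Xie gave such a guarantee for affine nonlinear latent dynamic systems of order $k$: an optimal model recovers the configuration up to an invertible componentwise transformation and the state up to a diffeomorphism. Their proof is a recursion that repeatedly differentiates the Jacobian of the representation along the dynamics. In this work, we replace the recursion with one observation: the blocks on the uppermost nonzero diagonal of the Jacobian are all equal. Since the input determines the last column, this diagonal must be the main one, and the inverse of the representation can then be written down. The proof takes no derivative of the Jacobian and needs one derivative of the representation instead of $k$. We also derive the tracking result and the extension to uncontrollable latents. An example shows that the diffeomorphism has to be understood as a map onto its image, which we determine.
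\end{abstract}

\section{Introduction}
Feedback control needs the state of the plant, but a spacecraft or a robot often receives only images or other high-dimensional signals. One can learn a low-dimensional representation of these signals together with its dynamics and control the learned model. Whether this also controls the plant is a question of identifiability. Following the mechanism-based approach of \cite{ahuja}, Zhang and Xie answered it for a class of discrete-time systems in \cite{zx-discrete} and for continuous-time systems in \cite{zx}. The main theorem of the latter paper, \cite[Theorem 3.1]{zx}, is the source of all its tracking guarantees and is our subject here.

The difficulty is to show that the learned configuration does not depend on the true velocity or on higher derivatives. \cite{zx} removes these variables one at a time. Each round passes to a smaller submatrix of the Jacobian, differentiates in time, substitutes both dynamic models, and differentiates with respect to the input. Closely related facts are classical in geometric control. The theory of relative degree obtains triangular structure from an inductive identity for iterated Lie derivatives and Lie brackets \cite[Lemma 4.1.2]{isidori}. \cite{gsw} studies the symmetries of chains of integrators. The Lie--B\"acklund theorem describes the diffeomorphisms of a jet space that preserve its Cartan distribution, and is proved by descending through the jet orders; see \cite[Theorem 3.12]{kv} and \cite[Section 1]{kruglikov}. \cite{bp} treats conjugacies of control systems that are only homeomorphisms. These results on symmetries and conjugacies start from an invertible map, whereas invertibility is one of the conclusions needed here.

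In this work, we read the whole structure from the first-order identity that training provides. We begin as \cite{zx} does, by using the input to find the last block column of the Jacobian. We then use a standard fact from jet calculus: the time derivative of a function of $\bq,\ldots,\bq^{(j)}$ is affine in $\bq^{(j+1)}$. The simplification comes from applying this fact to all blocks of the representation at once, along the uppermost nonzero diagonal of the Jacobian, so that no iterated derivative is ever formed. The argument is a nonlinear analogue of the fact that a matrix commuting with the shift is constant along its diagonals; a related linear computation appears in \cite{zx-discrete}. Our contributions are the following.

\begin{itemize}
\item We prove \cite[Theorem 3.1]{zx}, for every dimension and order, without repeated time differentiation, Lie brackets, or the inverse function theorem in several variables. The representation need only be differentiable once.
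\item The proof gives the global inverse and the image of the representation explicitly. In \cite{zx}, invertibility is inferred from the nonsingularity of the Jacobian, and the global step is left implicit.
\item We deduce the tracking theorems of \cite{zx}, together with the exact condition for the closed-loop solution to exist for all time.
\end{itemize}

\section{Preliminaries}

\subsection{Latent Dynamic Systems}
We use the setting of \cite{zx}. The configuration $\bq\in\R^n$ obeys $\bq^{(k)}=F(\bz)+\bB(\bz)\bu$, where $\bu\in\R^n$ is the input and $\bz=(\bq_0,\ldots,\bq_{k-1})\in\R^{nk}$, with $\bq_i\doteq\bq^{(i)}$, is the state. In first-order form,
\begin{equation}
\dot{\bz}=\mathcal{F}(\bz,\bu)\doteq\big(\bq_1,\ldots,\bq_{k-1},\,F(\bz)+\bB(\bz)\bu\big).
\label{system}
\end{equation}
The unknown functions $F$ and $\bB$ are bounded on bounded sets and need not be continuous. The matrix $\bB(\bz)$ is diagonal, with diagonal entries at least $b_h>0$. Instead of the state, one observes
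\begin{equation}
\bx=g(\bz)\in\mathcal{X}\doteq g(\R^{nk})\subset\R^m,
\label{mixing}
\end{equation}
where the mixing function $g$ is unknown and injective.

\subsection{Asymptotic Tracking of Latent Dynamic Systems}
A reference is a bounded curve $\bz_d=(\bq_d,\dot{\bq}_d,\ldots,\bq_d^{(k-1)})$, $t\geq0$, where $\bq_d$ is $k$ times differentiable. The controller sees it only through $\bx_d=g(\bz_d)$. Asymptotic tracking means that $\be\doteq\bz-\bz_d$ tends to $\bzero$ as $t\to\infty$.

\section{Materials and Methods}

\subsection{Learning and Control for Fully Controllable Systems}
Section \ref{sec learning} contains the main theorem and its complete proof. Section \ref{sec control} applies it to tracking.

\subsubsection{Representation and Model Learning}
\label{sec learning}
A model consists of a representation function $h:\mathcal{X}\to\R^{nk}$, with values $\hat{\bz}=(\hat{\bq}_0,\ldots,\hat{\bq}_{k-1})=h(\bx)$, and a vector field
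\begin{equation}
\hat{\mathcal{F}}(\hat{\bz},\bu)\doteq\big(\hat{\bq}_1,\ldots,\hat{\bq}_{k-1},\,\hat F(\hat{\bz})+\hat{\bB}(\hat{\bz})\bu\big),
\label{model}
\end{equation}
where $\hat{\bB}$ is diagonal, with diagonal entries at least $\hat b_h>0$. The map $\tau\doteq h\circ g$ takes the true state to the learned one. In \cite{zx}, both $g$ and $h$ are $k$ times differentiable. We assume only that $\tau$ is differentiable. Training solves
\begin{equation}
\min_{h,\hat F,\hat{\bB}}\ E\big[\|\dot{\hat{\bz}}-\hat{\mathcal{F}}(\hat{\bz},\bu)\|^2\big].
\label{loss}
\end{equation}
We interpret (\ref{loss}) as \cite{zx} does. The model class contains the true model $(g^{-1},F,\bB)$, and the loss covers all states and inputs, so that zero loss means a zero residual at every $(\bz,\bu)\in\R^{nk}\times\R^n$. Remark \ref{rem ae} treats a residual that vanishes only almost everywhere.

The following is \cite[Theorem 3.1]{zx}, with the image of $\tau$ made explicit.

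\begin{theorem}
\label{thm main}
Consider the system (\ref{system}), (\ref{mixing}), and let $(h,\hat F,\hat{\bB})$ solve (\ref{loss}). Then:
\begin{enumerate}
\item $\dot{\hat{\bz}}=\hat{\mathcal{F}}(\hat{\bz},\bu)$.
\item $\hat{\bq}_0=\tau_q(\bq)$, where $\tau_q$ is a componentwise bijection from $\R^n$ onto a product $\Omega$ of open intervals.
\item $\tau$ is a diffeomorphism from $\R^{nk}$ onto $\mathcal{U}\doteq\Omega\times\R^{n(k-1)}$. Its inverse is as many times differentiable as $\tau$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $\tau=(\tau_0,\ldots,\tau_{k-1})$, and let $\bJ$ be its Jacobian, with $n\times n$ blocks $\bJ_{i,j}\doteq\partial\tau_i/\partial\bq_j$ for $0\leq i,j\leq k-1$.

\textbf{Step 1: the last column.} The true model has zero loss, hence so does every minimizer. This is conclusion 1, and by the chain rule it says that
\begin{equation}
\bJ(\bz)\mathcal{F}(\bz,\bu)=\hat{\mathcal{F}}(\tau(\bz),\bu)\qquad\text{for all }\bz,\bu.
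\label{identity}
\end{equation}
Comparing the coefficients of $\bu$ gives
\begin{equation}
\bJ_{i,k-1}=\bzero\quad(i\leq k-2),\qquad \bJ_{k-1,k-1}=\bL\doteq\hat{\bB}(\tau(\bz))\bB(\bz)^{-1},
\label{column}
\end{equation}
and $\bL$ is diagonal with positive diagonal entries. The first $k-1$ block rows of (\ref{identity}) then read
\begin{equation}
\tau_{i+1}=\sum_{p=0}^{k-2}\bJ_{i,p}\,\bq_{p+1}\qquad(i\leq k-2).
\label{rows}
\end{equation}

\textbf{Step 2: the uppermost diagonal.} Let $r$ be the largest integer such that some block $\bJ_{i,i+r}$ is not identically zero. Since $\bL\neq\bzero$, we have $r\geq0$. Take any $i\geq 0$ with $j\doteq i+r\leq k-2$. By the choice of $r$, the function $\tau_i$ depends only on $\bq_0,\ldots,\bq_j$, and hence so do its partial derivatives. Thus (\ref{rows}) has the form
\[
\tau_{i+1}=\bJ_{i,j}(\bq_0,\ldots,\bq_j)\,\bq_{j+1}+\big(\text{a function of }\bq_0,\ldots,\bq_j\big),
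\]
which shows that $\bJ_{i+1,j+1}=\bJ_{i,j}$. All blocks on the $r$-th diagonal therefore equal its last block $\bJ_{k-1-r,k-1}$, so this block is not identically zero. By (\ref{column}),
\[
r=0\qquad\text{and}\qquad \bJ_{i,i}=\bL\quad\text{for all }i.
\]

\textbf{Step 3: the inverse.} Since $r=0$, each $\tau_i$ depends only on $\bq_0,\ldots,\bq_i$. In particular $\tau_0=\tau_q(\bq_0)$ for a map $\tau_q$ with Jacobian $\bL$, so $\bL=\bL(\bq_0)$. As $\bL$ is diagonal, $\tau_q$ acts componentwise. Each component has positive derivative, so it is a diffeomorphism from $\R$ onto an open interval. This is conclusion 2.

For $i\geq1$, the equality $\bJ_{i,i}=\bL(\bq_0)$ says that $\tau_i$ is affine in $\bq_i$ with invertible slope $\bL(\bq_0)$. Hence $\tau(\bz)=\hat{\bz}$ is solvable exactly when $\hat{\bq}_0\in\Omega$, and its only solution is
\[
\bq_0=\tau_q^{-1}(\hat{\bq}_0),\qquad
\bq_i=\bL(\bq_0)^{-1}\big[\hat{\bq}_i-\tau_i(\bq_0,\ldots,\bq_{i-1},\bzero)\big]\quad(i=1,\ldots,k-1).
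\]
Every function in these formulas is as many times differentiable as $\tau$. For $\bL$, which occurs only when $k\geq2$, this holds because $\bL(\bq_0)\bq_1=\tau_1(\bq_0,\bq_1)$ by (\ref{rows}). This is conclusion 3.
\end{proof}

The next remarks concern the scope of the theorem and are not needed for its proof.

\begin{remark}
\label{rem onto}
If the entries of $\bB$ are bounded above by a constant $M$, each component of $\tau_q$ has derivative at least $\hat b_h/M$, and so $\mathcal{U}=\R^{nk}$. Under the hypotheses of \cite{zx} alone, $\mathcal{U}$ can be a proper subset (Section \ref{sec example}).
\end{remark}

\begin{remark}
The theorem remains true if the diagonal entries of $\bB$ and $\hat{\bB}$ are merely nonzero. The components of $\tau_q$ then have nowhere vanishing derivatives, so they are strictly monotone by Rolle's theorem, and the proof is otherwise unchanged.
\end{remark}

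\begin{remark}
\label{rem ae}
Suppose that $(\bz,\bu)$ has a positive density and that zero loss is taken to give (\ref{identity}) only almost everywhere. If $\tau$ is $k$ times differentiable, as in \cite{zx}, conclusions 2 and 3 still hold everywhere. Indeed, (\ref{column}) and (\ref{rows}) hold for almost every $\bz$ by Fubini's theorem, and on each bounded open cube the diagonal entries of $\bL$ have a positive lower bound. For $k\geq2$, $\bJ$ is continuous. So (\ref{rows}) and the zero blocks in (\ref{column}) hold everywhere, and $\bJ_{k-1,k-1}$ is everywhere diagonal with positive diagonal entries. Steps 2 and 3 then apply with $\bL\doteq\bJ_{k-1,k-1}$.

For $k=1$, use the Goldowsky--Tonelli theorem \cite[Chapter VI]{saks}: an everywhere differentiable function on an interval is nondecreasing if its derivative is nonnegative almost everywhere. It turns an almost-everywhere constant bound on an entry of $\bJ$ in a cube into the same bound on difference quotients along almost every line in the corresponding coordinate direction. By continuity of $\tau$, the bound holds along every such line. Hence $\bJ$ is again everywhere diagonal with positive diagonal entries.
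\end{remark}

\subsubsection{Controller Design}
\label{sec control}
Put $\hat{\bz}_d=(\hat{\bq}_{d,0},\ldots,\hat{\bq}_{d,k-1})\doteq h(\bx_d)$. The feedback linearization controller of \cite{zx} is
\begin{equation}
\bu=\hat{\bB}(\hat{\bz})^{-1}\Big[-\hat F(\hat{\bz})+\dot{\hat{\bq}}_{d,k-1}+\sum_{i=0}^{k-1}\bK_i(\hat{\bq}_{d,i}-\hat{\bq}_i)\Big].
\label{controller}
\end{equation}
Let $\bA$ be the block companion matrix with identity blocks just above the diagonal and last block row $(-\bK_0,\ldots,-\bK_{k-1})$. The next statement is \cite[Theorem 3.3]{zx}, supplemented by the condition for the solution to exist for all time.

\begin{theorem}
\label{thm tracking}
In the setting of Theorem \ref{thm main}, apply the controller (\ref{controller}) with $\bA$ Hurwitz. Then $\be\to\bzero$ along every closed-loop solution defined on $[0,\infty)$. The solution starting at $\bz(0)$ is defined on $[0,\infty)$ if and only if
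\[
\bg(t)\doteq\hat{\bz}_d(t)+\exp(t\bA)\big(\hat{\bz}(0)-\hat{\bz}_d(0)\big)
\]
stays in $\mathcal{U}$. This is the case whenever $\be(0)$ is sufficiently small, and for every initial state if $\bB$ is bounded.
\end{theorem}

\begin{proof}
The chain rule, (\ref{column}) and (\ref{rows}) give $\dot{\hat{\bq}}_{d,i}=\hat{\bq}_{d,i+1}$ for $i\leq k-2$. By Theorem \ref{thm main}, the closed loop is therefore equivalent, through $\tau$, to the equation $\frac{\mathrm{d}}{\mathrm{d}t}(\hat{\bz}-\hat{\bz}_d)=\bA(\hat{\bz}-\hat{\bz}_d)$ on $\mathcal{U}$. Its solution is $\bz=\tau^{-1}(\bg)$, and it exists exactly as long as $\bg$ stays in $\mathcal{U}$.

Since $\bz_d$ is bounded, $\hat{\bz}_d$ stays in a compact subset of the open set $\mathcal{U}$. Choose a closed $\varepsilon$-neighborhood $\mathcal{N}\subset\mathcal{U}$ of this subset. The map $\tau^{-1}$ is uniformly continuous on $\mathcal{N}$ and $\bg-\hat{\bz}_d\to\bzero$, so $\be=\tau^{-1}(\bg)-\tau^{-1}(\hat{\bz}_d)\to\bzero$. If $\be(0)$ is small, $\bg$ never leaves $\mathcal{N}$, because $\exp(t\bA)$ is bounded for $t\geq0$. If $\bB$ is bounded, then $\mathcal{U}=\R^{nk}$ by Remark \ref{rem onto}.
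\end{proof}

\subsection{Extensions to Systems with Uncontrollable Latents}
Now let $\bx=g_{zs}(\bz,\bs)$, where $g_{zs}$ is injective and $\bs\in\R^l$ is not affected by the input. There are $l+1$ training environments. They share the dynamics (\ref{system}), and $\dot{\bs}=G_i(\bs)$ in the $i$-th one. We assume that $\tau_{zs}\doteq h\circ g_{zs}$ is differentiable. The loss now covers all $(\bz,\bs,\bu)$, and the true representation is the $\bz$-part of $g_{zs}^{-1}$. The reduction below is the one used for \cite[Theorem 3.4]{zx}.

\begin{theorem}
Suppose that $[G_2(\bs)-G_1(\bs),\ldots,G_{l+1}(\bs)-G_1(\bs)]$ is nonsingular for every $\bs$, and that one model solves (\ref{loss}) in all training environments. Then $\tau_{zs}(\bz,\bs)=\tau(\bz)$ for a map $\tau$ satisfying the conclusions of Theorem \ref{thm main}. Theorem \ref{thm tracking} holds in any test environment in which $\bs(t)$ is defined for all $t\geq0$.
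\end{theorem}

\begin{proof}
The true model has zero loss in every environment, so
\[
\frac{\partial\tau_{zs}}{\partial\bz}\,\mathcal{F}(\bz,\bu)+\frac{\partial\tau_{zs}}{\partial\bs}\,G_i(\bs)=\hat{\mathcal{F}}(\tau_{zs},\bu),\qquad i=1,\ldots,l+1.
\]
Subtracting the first equation from the others and using nonsingularity gives $\partial\tau_{zs}/\partial\bs=\bzero$. What remains is (\ref{identity}), from which Theorem \ref{thm main} was derived. Neither the plant (\ref{system}) nor the controller (\ref{controller}) now depends on $\bs$, so Theorem \ref{thm tracking} applies.
\end{proof}

\section{Results}
Two examples, both worked out exactly, illustrate the role of the image $\mathcal{U}$.

\subsection{Results for the Spacecraft Attitude Model}
The attitude model simulated in \cite{zx} has $n=3$ and $k=2$, with angles $\boldsymbol{\theta}$ and rates $\boldsymbol{\omega}=\dot{\boldsymbol{\theta}}$. Its matrix $\bB$ is the inverse of a constant diagonal inertia matrix. By Theorem \ref{thm main} and (\ref{rows}), every optimal representation has the form
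\[
\tau(\boldsymbol{\theta},\boldsymbol{\omega})=\big(\tau_q(\boldsymbol{\theta}),\,\bL(\boldsymbol{\theta})\boldsymbol{\omega}\big),
\]
where $\tau_q$ reparametrizes each angle separately and $\bL$ is its Jacobian. Since $\bB$ is bounded, $\tau$ maps onto $\R^6$, and tracking holds from every initial state.

\subsection{Results for a System with Unbounded Input Gain}
\label{sec example}
Let $n=1$, $k=2$ and $b_h=\hat b_h=1$, let $g$ be the identity, and consider
\[
\ddot q=\frac{2q\dot q^2}{1+q^2}+(1+q^2)u,\qquad h(q,\dot q)=\Big(\arctan q,\ \frac{\dot q}{1+q^2}\Big).
\]
Differentiation gives $\dot{\hat q}_0=\hat q_1$ and $\dot{\hat q}_1=u$. So the model with $\hat F=0$ and $\hat B=1$ has zero loss, and all hypotheses of \cite{zx} hold. Here $\mathcal{U}=(-\pi/2,\pi/2)\times\R$. Thus conclusion 3 of Theorem \ref{thm main} cannot be strengthened to a diffeomorphism onto $\R^{nk}$.

The existence condition in Theorem \ref{thm tracking} cannot be dropped either. Take $q_d=0$, $K_0=1$, $K_1=2$ and $(q(0),\dot q(0))=(0,5)$. Then $\hat q_0(t)=5te^{-t}$. Since $5/e>\pi/2$, the true configuration $q=\tan\hat q_0$ becomes infinite before $t=1$.

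\section{Discussion}
The identifiability theorem of Zhang and Xie follows from two properties of the Jacobian. The input fixes its last block column, and the chain of integrators makes the blocks on its uppermost nonzero diagonal equal. Together they force a triangular map that can be inverted by substitution, using only the first derivative of the representation.

The argument shares two limitations with the original theorem. It concerns exact minimizers over the whole state space and gives no estimate for finite data or a small nonzero loss. It also uses the fact that all input channels have the same order $k$. When the orders differ, the learned configuration of a shorter chain can depend on the variables of a longer one, so componentwise identification would need further assumptions.

\end{document}
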